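\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}

\title{Privacy and Generalization of Adversarial Training\\ from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Fu, Wang, and Tao showed that adversarial training with Laplacian gradient noise is differentially private and generalizes, with bounds governed by its {\it robustified intensity}. Their argument rests on an advanced composition theorem and on the Feldman--Vondr\'ak theorem for uniformly stable algorithms. We replace both by one elementary identity for measure-preserving involutions. Reflecting the gradient noise gives the privacy bound with its original constants. Exchanging a training example with a fresh one shows that the exponential moments of the privacy loss control those of the generalization error, which gives the high-probability bound. The proof is self-contained. It also removes the extra $\log N$ factors from the original generalization bound and applies to a single training run.
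\end{abstract}

\textbf{Keywords:} adversarial training, differential privacy, generalization, exchangeable pairs.

\section{Introduction}

Adversarial training fits a hypothesis $h_\theta$ to the least favorable perturbations of $N$ examples, through the problem
\begin{equation*}
\min_\theta \frac1N\sum_{i=1}^N\max_{\|x_i'-x_i\|\le\rho}\ell(h_\theta(x_i'),y_i).
\end{equation*}
The main result of He {\it et al.} \cite{hfwt} concerns stochastic gradient descent (SGD) on this objective, and it has two parts: (1) the algorithm is $(\varepsilon,\delta)$-differentially private, for an explicit $\varepsilon$ that grows with the robustified intensity (their Theorems 5.1 and 5.2); and (2) its generalization error is $\mathcal O(1/\sqrt N)$ with high probability and $\mathcal O(\sqrt{\log N}/N)$ on average (their Theorems 6.1 and 6.2).

We give a short proof of all four theorems. It comes from the following observation.
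\begin{quote}
{\it The privacy loss of an iteration changes sign when the noise is reflected. The generalization error is an average of terms that change sign when two examples are exchanged.}
\end{quote}

{\it How does a change of sign give a tail bound?} If $f$ changes sign under a measure-preserving involution $\sigma$, then for a positive weight $w$,
\begin{equation}\label{eq:swap}
\int f\,w=\int f\,\tanh\left(\frac12\log\frac{w}{w\circ\sigma}\right)w .
\end{equation}
We take for $w$ the integrand of the exponential moment to be estimated. In both applications the ratio $w/(w\circ\sigma)$ is explicit, and the estimate follows in a few lines. The larger saving is in part (2), where the concentration theory of stable algorithms is no longer needed.

Section \ref{sec:background} discusses earlier proofs, and Section \ref{sec:notations} fixes the setting. The theorems are stated in Sections \ref{sec:privacy} and \ref{sec:generalization} and proved in Section \ref{sec:proofs}. Section \ref{sec:conclusion} is a summary.

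\section{Background}\label{sec:background}

\textbf{Composition.} The privacy bound of \cite{hfwt} combines the Laplacian mechanism with a composition theorem from \cite{hwt}; see also Kairouz {\it et al.} \cite{kov}. The shortest route we know in the literature bounds an exponential moment of the privacy loss at each step, multiplies the bounds, and applies Markov's inequality \cite{bs,steinke22}. It also accommodates privacy parameters that depend on the past \cite{wrrw}. We keep this outline. Our one-step bound is known too: Steinke \cite{steinke24} obtains it for every purely private mechanism, by reduction to a two-point distribution and the Kearns--Saul inequality. Harrison and Manurangsi \cite{hm} find the exact constant for scalar Laplacian noise. Our contribution to this part is only the direct derivation of the one-step bound from eq.~(\ref{eq:swap}).

\textbf{Generalization via stability.} The high-probability bound of \cite{hfwt} is deduced from the theorem of Feldman and Vondr\'ak \cite{fv}. Bousquet {\it et al.} \cite{bkz} shortened and sharpened that proof, using nested partitions together with the bounded-differences and Marcinkiewicz--Zygmund inequalities. Nguyen-Cung and Nguyen \cite{nn1} removed the last $\log N$. They count fixed points of a random map on the cube, and combine this with a double centering, the Poincar\'e and McDiarmid inequalities, and a transfer to product spaces. Their later proof \cite{nn2} uses a weak-type estimate and interpolation. These theorems cover all uniformly stable algorithms. Our argument is shorter because it keeps the likelihood ratio, which the passage to stability discards.

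\textbf{Generalization via privacy.} Tail bounds for private algorithms have also been proved by selecting privately among many independent copies of the experiment \cite{bnsssu}, by studying the posterior of the sample \cite{jung}, and by bounding max-information \cite{lampert}. Our exponential weight plays the role of the private selection in \cite{bnsssu,su}. The use of an antisymmetric function to estimate $\E[Ge^{\lambda G}]$ comes from Chatterjee's method of exchangeable pairs \cite{chatterjee}, and eq.~(\ref{eq:swap}) is the familiar formula for the conditional mean of an Ising spin, written for a general involution. We have not found the resulting comparison of exponential moments (Lemma \ref{lem:transfer}) in earlier work.

\section{Notations}\label{sec:notations}

A sample is a tuple $S=(z_1,\dots,z_N)\in\mathcal Z^N$ of examples $z=(x,y)$. Two samples are neighbors if they differ in at most one entry. An algorithm $\A$ is $(\varepsilon,\delta)$-differentially private if
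\begin{equation*}
\PP(\A(S)\in B)\le e^{\varepsilon}\,\PP(\A(S')\in B)+\delta
\end{equation*}
for all neighbors $S,S'$ and all events $B$. All functions are assumed measurable, and logarithms are natural.

Write $\ell^A(\theta,z)=\max_{\|x'-x\|\le\rho}\ell(h_\theta(x'),y)$, and let $\hat{\mathcal R}^A_S(\theta)$ be its average over $S$. Starting from $\theta_1\in\mathbb R^d$, adversarial training sets $\theta_{t+1}=\theta_t-\eta_tg_t$ for $t=1,\dots,T$ and outputs $\A(S)=\theta_{T+1}$. We adopt the noise model of \cite{hfwt}.

\begin{assumption}[cf. \cite{hfwt}, Assumption 5.1 and Section 7.2]\label{ass:laplace}
Given the earlier iterations, the stochastic gradient $g_t$ has density proportional to $\exp(-\|g-\nabla_\theta\hat{\mathcal R}^A_S(\theta_t)\|/b)$, where $b>0$ and $\|\cdot\|$ is a fixed norm on $\mathbb R^d$.
\end{assumption}

We call $\omega=(g_1,\dots,g_T)$ the {\it run}, and denote its density by $p_S(\omega)>0$. The run determines the iterates without reference to $S$. A random initialization independent of the data is handled by adding $\theta_1$ to $\omega$ and integrating that coordinate against its law. The {\it privacy loss} of a pair of neighbors is
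\begin{equation*}
X=\log\frac{p_S(\omega)}{p_{S'}(\omega)},\qquad \omega\sim p_S .
\end{equation*}

\begin{definition}[Robustified intensity; cf. \cite{hfwt}]
Let $L^A_t=\sup_z\|\nabla_\theta\ell^A(\theta_t,z)\|$. Let $L^{\mathrm{ERM}}_t>0$ be the same quantity for the unperturbed loss at the $t$-th iterate of ordinary training. Set
\begin{equation*}
I_t=\frac{L_t^A}{L_t^{\mathrm{ERM}}},\qquad
I_{1:T}=\Big(\frac1T\sum_{t=1}^T I_t^4\Big)^{1/4},\qquad
L^{\mathrm{ERM}}_{1:T}=\Big(\frac1T\sum_{t=1}^T (L_t^{\mathrm{ERM}})^4\Big)^{1/4}.
\end{equation*}
\end{definition}

For generalization we take $S\sim\mathcal D^N$ with $N\ge2$, and evaluate the output with any loss $\ell(\theta,z)\in[0,M]$, such as the ordinary or the adversarial loss. The generalization error and its average over the algorithm are
\begin{equation*}
G=\E_{z\sim\mathcal D}\,\ell(\A(S),z)-\frac1N\sum_{i=1}^N\ell(\A(S),z_i),\qquad \bar G=\E[G\mid S].
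\end{equation*}

\section{Privacy-robustness trade-off}\label{sec:privacy}

Fix $0<\delta'<N$, and put
\begin{equation*}
\delta=\frac{\delta'}N,\qquad
\varepsilon_t=\frac{2L_t^{\mathrm{ERM}}}{Nb}I_t=\frac{2L^A_t}{Nb},\qquad
\varepsilon_{1:T}=\frac{2L_{1:T}^{\mathrm{ERM}}}{Nb}I_{1:T}.
\end{equation*}

\begin{theorem}[Privacy from single-iteration intensities]\label{thm:p1}
Under Assumption \ref{ass:laplace}, adversarial training is $(\varepsilon,\delta)$-differentially private for any constant $\varepsilon$ such that, on every run,
\begin{equation}\label{eq:eps1}
\varepsilon\ge\sqrt{2\log\frac N{\delta'}\sum_{t=1}^T\varepsilon_t^2}+\sum_{t=1}^T\varepsilon_t\frac{e^{\varepsilon_t}-1}{e^{\varepsilon_t}+1}.
\end{equation}
\end{theorem}

\begin{theorem}[Privacy from the overall intensity]\label{thm:p2}
Condition (\ref{eq:eps1}), and hence $(\varepsilon,\delta)$-differential privacy, holds if on every run
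\begin{equation*}
\varepsilon\ge\varepsilon_{1:T}\sqrt{2T\log\frac N{\delta'}}+\frac T2\,\varepsilon_{1:T}^2 .
\end{equation*}
\end{theorem}

\begin{remark}
In \cite{hfwt} the gradient norms are treated as constants. Taking equality above then gives their Theorems 5.1 and 5.2, with $T\varepsilon_{1:T}^2/2$ as the $\mathcal O(1/N^2)$ term. Our wording also allows the norms to vary with the run. The proof uses only that $L_t^A$ bounds the gradient norms at $\theta_t$ and is determined by the earlier iterations.
\end{remark}

\section{Generalization-robustness trade-off}\label{sec:generalization}

The bounds are expressed through $\beta=1-e^{-\varepsilon}+e^{-\varepsilon}\delta$.

\begin{theorem}[High-probability bound]\label{thm:hp}
Assume the conditions of Theorem \ref{thm:p1} or \ref{thm:p2}, and let $\gamma\in(0,1)$. With probability at least $1-\gamma$ over $S$,
\begin{align}
\bar G&\le M\left(2\beta\Big(1+\sqrt{\log(1/\gamma)}\Big)+\sqrt{\frac{2\log(1/\gamma)}N}\right)\label{eq:hp}\\
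&\le 7M\left(\beta\log N\log\frac N\gamma+\sqrt{\frac{\log(1/\gamma)}N}\right).\label{eq:hp-original}
\end{align}
The same bounds hold for $G$, with probability at least $1-\gamma$ over the sample and the run.
\end{theorem}

\begin{theorem}[On-average bound]\label{thm:avg}
Every $(\varepsilon,\delta)$-differentially private algorithm, in particular the one above, satisfies $\E G\le M\beta$.
\end{theorem}

\begin{remark}
With $T$, $b$, $\delta'$, and the gradient norms fixed, Theorem \ref{thm:p2} gives $\beta=\mathcal O(\sqrt{\log N}/N)$. The two bounds are then $\mathcal O(1/\sqrt N)$ and $\mathcal O(\sqrt{\log N}/N)$.
\end{remark}

\begin{remark}
Eq.~(\ref{eq:hp-original}) is Theorem 6.1 of \cite{hfwt} with $c=7$. The statement printed there omits $M$ in front of the square root, having been taken from a theorem for losses in $[0,1]$. For $M\le1$ our bound implies the printed one. For large $M$ the factor is necessary. Indeed, take $\ell=M(y+\phi(\theta))/2$, with $y$ a fair bit and $\phi$ a smooth Lipschitz function into $[0,1]$. Then $\bar G$ is of order $M/\sqrt N$ with constant probability, while small $\delta$ and large $b$ make $M\beta$ arbitrarily small.
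\end{remark}

\subsection{What if only $(\varepsilon,\delta)$-privacy is known?}

Theorem 6.1 of \cite{hfwt} is stated for adversarial training, but its proof applies to any private algorithm. So that nothing is lost, we prove that version as well. None of the four theorems above depends on it.

\begin{theorem}[Arbitrary private algorithms]\label{thm:general}
For every $(\varepsilon,\delta)$-differentially private algorithm and every $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\begin{equation*}
\bar G\le M\left(8e\beta\big(1+2\log(1/\gamma)\big)+2\sqrt{\frac{\log(1/\gamma)}N}\right).
\end{equation*}
In particular, $\bar G$ obeys the bound (\ref{eq:hp-original}) with $63$ in place of $7$.
\end{theorem}

This rate, and the counting argument behind it, are due to Nguyen-Cung and Nguyen \cite[Corollary 1 and Lemma 3]{nn1}. We apply their count directly to the symmetrized loss. Their centering steps and their uses of the Poincar\'e and McDiarmid inequalities then drop out.

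\section{Proofs}\label{sec:proofs}

\subsection{The identity}

\begin{lemma}\label{lem:swap}
Let $\sigma$ be a measure-preserving involution of a measure space. Let $w>0$ be integrable, and let $f$ be bounded with $f\circ\sigma=-f$. Then eq.~(\ref{eq:swap}) holds.
\end{lemma}

\begin{proof}
With $w'=w\circ\sigma$, the hyperbolic tangent equals $(w-w')/(w+w')$. The two integrands therefore differ by $2fww'/(w+w')$. This function is integrable and changes sign under $\sigma$, so its integral is zero.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:p1} and \ref{thm:p2}}

Put $m_t=\varepsilon_t\tanh(\varepsilon_t/2)$ and $m=\sup_\omega\sum_tm_t$. The last sum in eq.~(\ref{eq:eps1}) is $\sum_tm_t$, and $\varepsilon_t^2\ge2m_t$. Hence eq.~(\ref{eq:eps1}) implies
\begin{equation}\label{eq:m}
\varepsilon\ge m+2\sqrt{m\log(1/\delta)} .
\end{equation}

\begin{lemma}[Reflecting the noise]\label{lem:privacy}
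For all neighbors $S,S'$ and all real $\lambda$, we have $\E e^{\lambda X}\le e^{(\lambda^2+|\lambda|)m}$.
\end{lemma}

\begin{proof}
Fix the iterations before $t$. Let $p,q$ be the conditional densities of $g_t$ under $S,S'$, with centers $\mu,\mu'$. Since $\|\mu-\mu'\|\le2L^A_t/N$, the function $X_t=\log(p/q)$ satisfies $|X_t|\le\varepsilon_t$.

The reflection $\sigma(g)=\mu+\mu'-g$ preserves Lebesgue measure and exchanges $p$ and $q$. Thus $X_t\circ\sigma=-X_t$, and $w=pe^{\lambda X_t}$ has $\log(w/(w\circ\sigma))=(2\lambda+1)X_t$. For $\psi(\lambda)=\log\int w$, Lemma \ref{lem:swap} gives
\begin{equation*}
|\psi'(\lambda)|=\frac{|\int X_tw|}{\int w}\le\varepsilon_t\tanh\frac{(2|\lambda|+1)\varepsilon_t}{2}\le(2|\lambda|+1)m_t,
\end{equation*}
where the last step uses the concavity of $\tanh$ on $[0,\infty)$. As $\psi(0)=0$, the conditional mean of $\exp(\lambda X_t-(\lambda^2+|\lambda|)m_t)$ is at most $1$. Multiply these variables over $t$ and integrate out $g_T,\dots,g_1$ in turn. The claim follows because $X=\sum_tX_t$ and $\sum_tm_t\le m$.
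\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:p1}]
If $m=0$, then $X=0$ and there is nothing to prove. Otherwise take $\lambda=\sqrt{\log(1/\delta)/m}$. By Lemma \ref{lem:privacy}, Markov's inequality, and eq.~(\ref{eq:m}),
\begin{equation*}
\PP(X>\varepsilon)\le e^{\lambda^2m-\lambda(\varepsilon-m)}\le\delta .
\end{equation*}
Outside this event $p_S\le e^\varepsilon p_{S'}$. So $\int_Bp_S\le e^\varepsilon\int_Bp_{S'}+\delta$ for every event $B$ determined by the run, including every event determined by the output.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:p2}]
As in \cite{hfwt}, the Cauchy--Schwarz inequality gives $\sum_t\varepsilon_t^2\le T\varepsilon_{1:T}^2$. Together with $m_t\le\varepsilon_t^2/2$, this yields eq.~(\ref{eq:eps1}).
\end{proof}

\subsection{Proofs of Theorems \ref{thm:hp} and \ref{thm:avg}}

From now on we divide the evaluation loss by $M$, so that $\ell\in[0,1]$. Draw a fresh example $z'\sim\mathcal D$ and a uniform index $i\in\{1,\dots,N\}$, independently of each other and of $(S,\omega)$. Let $S'$ be $S$ with $z_i$ replaced by $z'$, and let $X$ be the privacy loss of this random pair. The next lemma holds for any algorithm with positive densities $p_S$.

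\begin{lemma}[Exchanging two examples]\label{lem:transfer}
For every $\lambda>0$,
\begin{equation*}
\E e^{\lambda G}\le e^{\lambda^2/(2N)}\,\E e^{\lambda|X|/2}.
\end{equation*}
\end{lemma}

\begin{proof}
Give $(S,z',i,\omega)$ the measure $\mathcal D^{N+1}\otimes\mathrm{Unif}\otimes d\omega$. It is preserved by the involution $\sigma$ that exchanges $z_i$ and $z'$. With $\theta$ the output of the run $\omega$, put
\begin{equation*}
f=\ell(\theta,z')-\ell(\theta,z_i),\qquad w=p_S(\omega)e^{\lambda G}.
\end{equation*}
Then $|f|\le1$, $f\circ\sigma=-f$, and $\E[f\mid S,\omega]=G$. Moreover $G-G\circ\sigma=f/N$, so $\log(w/(w\circ\sigma))=X+\lambda f/N$. By Lemma \ref{lem:swap},
\begin{equation*}
\E\big[Ge^{\lambda G}\big]=\E\big[fe^{\lambda G}\big]
=\E\left[f\tanh\Big(\frac X2+\frac{\lambda f}{2N}\Big)e^{\lambda G}\right]
\le\E\big[Ve^{\lambda G}\big],\qquad V=\frac{|X|}2+\frac\lambda{2N}.
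\end{equation*}
Taking expectations in $e^{\lambda V}\ge e^{\lambda G}+\lambda(V-G)e^{\lambda G}$ now gives $\E e^{\lambda V}\ge\E e^{\lambda G}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hp}]
Let $s>0$ and $r=s+1/\sqrt m$. Jensen's inequality and Lemma \ref{lem:privacy}, applied at $\pm r$, give
\begin{equation*}
\frac1s\log\E e^{s|X|}\le\frac1r\log\E e^{r|X|}\le\frac{\log2}r+(r+1)m\le2\sqrt m+m+sm .
\end{equation*}
If $m=0$, the resulting bound holds because $X=0$. With $s=\lambda/2$, Lemma \ref{lem:transfer} becomes
\begin{equation*}
\log\E e^{\lambda G}\le\lambda\Big(\sqrt m+\frac m2\Big)+\frac{\lambda^2}4\Big(m+\frac2N\Big).
\end{equation*}
By Jensen's inequality the same holds for $\bar G$. Put $u=\log(1/\gamma)$ and apply Markov's inequality with $\lambda=2\sqrt{u/(m+2/N)}$. Each of $G$ and $\bar G$ is then, with probability at least $1-\gamma$, at most
\begin{equation}\label{eq:tail}
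\sqrt m+\frac m2+\sqrt{\Big(m+\frac2N\Big)u}.
\end{equation}

It remains to express this through $\beta$. If $\beta\ge1/2$, eq.~(\ref{eq:hp}) holds because $G\le1$. If $\beta<1/2$, the relation $1-\beta=e^{-\varepsilon}(1-\delta)$ gives $\delta<1/2$ and $\varepsilon\le-\log(1-\beta)\le2\beta$. Then $\sqrt m+m/2\le\varepsilon\le2\beta$ by eq.~(\ref{eq:m}), and eq.~(\ref{eq:tail}) yields eq.~(\ref{eq:hp}). Eq.~(\ref{eq:hp-original}) follows from
\begin{equation*}
2(1+\sqrt u)\le3+u\le7(\log 2)(\log2+u)\le7\log N\log(N/\gamma).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:avg}]
This is the classical replace-one argument \cite{be}. For any fixed neighbors and any event $B$, privacy gives
\begin{equation*}
\PP(\A(S)\in B)-\PP(\A(S')\in B)\le(1-e^{-\varepsilon})\PP(\A(S)\in B)+e^{-\varepsilon}\delta\le\beta .
\end{equation*}
Write $\bar\ell(S,z)=\E_{\A}\ell(\A(S),z)$. Taking $B=\{\theta:\ell(\theta,z)>v\}$, integrating over $v\in[0,1]$, and using both orders of the pair, we obtain
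\begin{equation}\label{eq:stable}
|\bar\ell(S,z)-\bar\ell(S',z)|\le\beta .
\end{equation}
Exchanging $z_i$ and $z'$ shows that $\E\bar\ell(S,z_i)=\E\bar\ell(S',z')$. Hence $\E G=\E[\bar\ell(S,z')-\bar\ell(S',z')]\le\beta$.
\end{proof}

\subsection{Proof of the supplementary Theorem \ref{thm:general}}

\begin{proof}
Let $u=\log(1/\gamma)$. We may assume $u\le N/4$, since otherwise the bound exceeds $1$. Set
\begin{equation*}
\tau=\min\Big\{\sqrt{\frac uN},\ \frac1{16e\beta N}\Big\}\le\frac12,\qquad \kappa=4e\tau\beta N\le\frac14 ,
\end{equation*}
with $1/0=\infty$. Draw $2N$ independent examples $z_i^{\pm}\sim\mathcal D$. For $s\in\{\pm1\}^N$ let $S_s=(z_i^{s_i})_i$ and $a_i(s)=\bar\ell(S_s,z_i^-)-\bar\ell(S_s,z_i^+)$. Then $|a_i|\le1$, and by eq.~(\ref{eq:stable}) flipping $k$ signs changes $a_i$ by at most $2\beta k$.

Fix the examples, and let $U$ be uniform on $[-1,1]^N$. Following \cite{nn1}, consider the events
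\begin{equation*}
B_s=\{s_i(U_i+\tau a_i(s))>0\text{ for all }i\},\qquad \PP(B_s)=2^{-N}\prod_i(1+\tau s_ia_i(s)).
\end{equation*}
Given $B_s$, the $U_i$ are independent and uniform on intervals of length at least $1/2$. If $s'$ differs from $s$ in $k$ coordinates, then $B_s\cap B_{s'}$ requires $U_i$ to lie between $-\tau a_i(s)$ and $-\tau a_i(s')$ in each of them. Since $\binom Nk\le(eN/k)^k$,
\begin{equation*}
\sum_{s'\ne s}\PP(B_{s'}\mid B_s)\le\sum_{k=1}^N\binom Nk(4\tau\beta k)^k\le\frac\kappa{1-\kappa}.
\end{equation*}
The sets $B_s\setminus\bigcup_{s'\ne s}B_{s'}$ are disjoint, so $\sum_s\PP(B_s)\le(1-\kappa)/(1-2\kappa)\le e^{2\kappa}$.

Now let $s$ be uniform and independent of the examples, and put $H=\sum_is_ia_i(s)$. Because $e^x\le(1+x)e^{x^2}$ for $|x|\le1/2$, we have $\E e^{\tau H}\le e^{2\kappa+N\tau^2}$. The selected and the unused examples are independent samples from $\mathcal D^N$, so $\E[H\mid S_s]=N\bar G$, evaluated at $S_s$. By Jensen's and Markov's inequalities, with probability at least $1-\gamma$,
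\begin{equation*}
\bar G\le\frac{2\kappa+N\tau^2+u}{\tau N}\le8e\beta(1+2u)+2\sqrt{u/N}.
\end{equation*}
The last assertion follows from $8e(1+2u)\le63(\log2)(\log2+u)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The two external theorems behind the bounds of \cite{hfwt} can be replaced by two uses of one identity. A reflection bounds the exponential moments of the privacy loss, and an exchange of examples passes these bounds to the generalization error. The privacy constants and the on-average bound are unchanged. The high-probability bound becomes sub-Gaussian, has explicit constants, and holds for a single run.

\end{document}
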